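\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\Step}{\textnormal{\textsc{Step}}}
\newcommand{\Descend}{\textnormal{\textsc{Descend}}}

\title{Adaptive OFF Newton-type Methods without a\\ Lipschitz Continuous Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider objective-function-free (OFF) Newton-type methods that receive only inexact gradients and Hessians. We give a randomized method that uses no smoothness constant and whose iteration count is an integral of the local smoothness over the values of the objective. If the Hessian has Lipschitz modulus $L(t)$ at the nearly stationary points of value $t$, the method reaches approximate second-order stationarity in $\OO(\eps^{-3/2}\int(1+\sqrt{L(t)})\,dt)$ iterations. For constant $L$, this recovers the $\OO(\eps^{-3/2})$ iteration and $\tO(\eps^{-7/4})$ operation bounds of Zhu's method without knowledge of $L$. The same rates hold when $\sqrt L$ is merely integrable. The Hessian may then be discontinuous, and the earlier OFF bound is $\OO(\eps^{-2})$. A finite-sum variant uses $\tO(\eps^{-3})$ sample operations. We also prove that no deterministic OFF method attains our general bound, even up to polylogarithmic factors.
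\end{abstract}

\section{Introduction}
We are concerned with the unconstrained problem
\begin{equation}\label{eq:p}
\min_{x\in\R^n} f(x)
\end{equation}
and with the special case
\begin{equation}\label{eq:fs}
\min_{x\in\R^n} f(x)=\frac1m\sum_{i=1}^m f_i(x),
\end{equation}
when derivatives are known only approximately and $f$ itself is never evaluated. The goal is an $(\eps_g,\eps_h)$-second-order stationary point (SOSP), meaning $\|\nabla f(x)\|\le\eps_g$ and $\lambda_{\min}(\nabla^2f(x))\ge-\eps_h$. Norms are Euclidean or spectral, $\mathbb B(x,r)$ is an open ball, $|\cdot|$ applied to a set is Lebesgue measure, and $\tO$ hides logarithmic factors.

A method with function values can try a long step and reject it if $f$ fails to decrease. It therefore pays for poor smoothness only where it meets it. An OFF method has no such test. Its step may cross a narrow ridge that none of its gradients reveals, after which it must descend through the same values of $f$ again. The usual remedy is to fit all steps to the worst Lipschitz constant of the Hessian. We ask whether this is necessary.

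The closest work is that of Zhu~\cite{Zhu}, which builds on Newton-CG (conjugate gradient) methods~\cite{ROW,Yao}; see also~\cite{LW}. Given the Hessian Lipschitz constant $L_h$, Zhu's OFF method finds an $(\OO(\eps),\OO(\sqrt{L_h\eps}))$-SOSP in $\OO(\eps^{-3/2})$ iterations and $\tO(\eps^{-3/2}\min\{n,\eps^{-1/4}\})$ operations. For~\eqref{eq:fs} it uses $\tO(\eps^{-7/2})$ sample operations. Removing the need for problem constants is left open there. The OFF regularization methods of~\cite{GJT23,GJT25} do not take $L_h$ as input, but their $\eps^{-3/2}$ bounds still require a globally Lipschitz Hessian. Adaptation to unknown or H\"older smoothness is studied in~\cite{CGT,HZ}, with function values, and in~\cite{ZZH}. A pointwise smoothness radius similar to ours appears in~\cite{SJD}. On the Lipschitz class in high dimension, the exponents are now settled: $3/2$ for iterations~\cite{CDHS}, $7/4$ for operations~\cite{DZ,ZWZ,QZ}, and $3$ for sampled derivatives~\cite{Spider,Chen}. Appendix~\ref{app} compares the assumptions.

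We do not lower these worst-case exponents. We remove the Lipschitz assumption on the Hessian from Zhu's theorem, together with the knowledge of $L_h$, and we replace the worst-case constant by an average. Our method takes $\OO(\K)$ iterations, where $\K$ is the integral in~\eqref{eq:K}. Always $\K=\OO(\eps^{-2})$, and $\K=\OO(\eps^{-3/2})$ on a class much larger than the Lipschitz one. To our knowledge, no bound better than $\OO(\eps^{-2})$ was available for OFF methods on this larger class. The method tolerates undetected ridges and inspects its past path with a budget that grows with the work done. The key observation is that a ridge steep enough to escape a given budget contributes a comparable amount to $\K$. Table~\ref{tab} lists the results.

\begin{table}[h]
\centering\small
\caption{Main results. Upper bounds hold with high probability.}\label{tab}
\begin{tabular}{llll}\toprule
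Setting & Iterations & Operations & Result\\\midrule
Lipschitz gradient only & $\OO(\K)$ & $\tO(\K\min\{n,\eps^{-1/4}\})$ & Th.~\ref{th:main}, Cor.~\ref{cor:op}\\
$\sqrt{L(t)}$ integrable & $\OO(\eps^{-3/2})$ & $\tO(\eps^{-3/2}\min\{n,\eps^{-1/4}\})$ & Cor.~\ref{cor:K}, \ref{cor:op}\\
Finite sum & $\OO(\K)$ & $\tO(\eps^{-2}+\K\eps^{-3/2})$ & Th.~\ref{th:fs}\\
Deterministic OFF & \multicolumn{2}{l}{$\tO(\K)$ evaluations are impossible} & Th.~\ref{th:low}\\\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Organization.} Section~\ref{sec:up} analyzes the method, first for~\eqref{eq:p} and then for~\eqref{eq:fs}. Section~\ref{sec:low} proves the lower bound. Section~\ref{sec:con} concludes.

\section{Adaptive OFF Newton-type method}\label{sec:up}
\subsection{Smooth unconstrained optimization}
The inputs are $x_0$, a tolerance $\eps>0$, a failure probability $\delta\in(0,1)$, and a largest radius $\bar r>0$. Any $\bar r$ is allowed, and $\bar r=\sqrt\eps$ is the default. We write $\partial^2f(x)$ for Clarke's generalized Jacobian of $\nabla f$, which is $\{\nabla^2f(x)\}$ wherever $f$ is $C^2$.

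\begin{assumption}\label{as:f}
The function $f$ has a finite infimum $f_*$, and $\nabla f$ is $L_g$-Lipschitz on $\R^n$.
\end{assumption}
\begin{assumption}\label{as:o}
A gradient evaluation at $x$ returns $g(x)$ with $\|g(x)-\nabla f(x)\|\le\eps$. A Hessian evaluation returns a symmetric matrix within distance $\delta_h$ of an element of $\partial^2f(x)$. The errors are otherwise arbitrary.
\end{assumption}

The method knows none of $f_*$, $L_g$, $\delta_h$. We measure smoothness near $x$ by
\[
\omega(x,r)=\delta_h+\operatorname{diam}\bigcup_{y\in\mathbb B(x,r)}\partial^2f(y),\qquad
\rho(x)=\max\{r\in(0,\bar r] : r\,\omega(x,r)\le\eps\}.
\]
Inclusion of balls shows that $\rho$ is $1$-Lipschitz. Also $\rho\ge\eps/\Lambda$, where $\Lambda=2L_g+\delta_h+\eps/\bar r$. Let $y\in\mathbb B(x,\rho(x))$, let $z$ lie in the closure of this ball, and let $Q$ be within $\delta_h$ of an element of $\partial^2f(y)$. The mean value theorem~\cite[Proposition 2.6.5]{Clarke} gives
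\begin{equation}\label{eq:tay}
\|\nabla f(z)-\nabla f(y)-Q(z-y)\|\le\eps\|z-y\|/\rho(x).
\end{equation}
Only nearly stationary points will matter. Put $\N=\{x:\|\nabla f(x)\|\le6\Lambda\bar r\}$, and let $R(t)$ be the infimum of $\rho(x)$ over $x\in\N$ with $f(x)=t$, or $\bar r$ if there is no such $x$. The function $R$ is measurable because each set $\{R<a\}$, $a\le\bar r$, is $\sigma$-compact. Define
\begin{equation}\label{eq:K}
\Phi(v)=\int_{f_*}^{v}\frac{dt}{\eps R(t)},\qquad V_0=f(x_0)+16\eps\bar r,\qquad \K=\Phi(V_0).
\end{equation}
With $\Delta=V_0-f_*$ we have $16\le\K\le\Lambda\Delta/\eps^2$.

Given the estimates $g,Q$ at a point, let $\psi(d)=g^\top d+\frac12d^\top Qd$ and $M(r)=\max_{\|d\|\le r}(-\psi(d))$. We use the constants
\begin{equation}\label{eq:const}
A=800,\qquad G_j=2^{j+3}\eps,\qquad \theta_j=\frac{2^{-j}}{128(j+1)(j+2)},\qquad\text{so that}\quad\sum_{j\ge0}G_j\theta_j=\frac{\eps}{16}.
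\end{equation}
A \emph{batch of order $j$} consists of $\lceil\theta_j^{-1}\ln(k(k+1)/\delta)\rceil$ independent uniform points, where $k$ counts all batches drawn so far, including this one.

\begin{assumption}\label{as:s}
In Algorithm~\ref{alg:step}, the direction $d$ satisfies $\|d\|\le r$, $g^\top d\le0$ and $-\psi(d)\ge M(r)-\eps r$. The estimate $\hat\lambda$ satisfies $0\le\hat\lambda-\lambda_{\min}(Q^+)\le\gamma$.
\end{assumption}
Krylov methods meet these requirements; see Corollary~\ref{cor:op}. One \emph{iteration} is one call of Algorithm~\ref{alg:step}.

\begin{algorithm}[h]
\caption{$\Step(x,r,j)$: OFF Newton step with backtracking.}\label{alg:step}
\begin{algorithmic}[1]
\State Evaluate the gradient and Hessian estimates $g,Q$ at $x$.
\Loop
\State Compute $d$ as in Assumption~\ref{as:s}; set $D=-\psi(d)$, $u=d/r$ and $\gamma=3A\eps/r$.
\If{$D\ge A\eps r$}
\State Draw a batch of order $j$ from $[0,r/2]$.
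\State If $g(x+su)^\top u\le2\eps-Ds/r^2$ for every drawn $s$, \Return $\{x+su:0\le s\le r/2\}$.
\Else
\State Run CG from zero until $\|(Q+2\gamma I)p+g\|\le\eps$.
\State Evaluate the Hessian estimate $Q^+$ at $x+p$; compute an estimate $\hat\lambda$ of $\lambda_{\min}(Q^+)$.
\State If $\|g(x+p)\|\le7A\eps$ and $\hat\lambda\ge-2\gamma$, \textbf{terminate} the method with $x_{out}=x+p$.
\EndIf
\State $r\gets r/2$.
\EndLoop
\end{algorithmic}
\end{algorithm}

A returned \emph{segment} keeps the final values of $r$, $u$ and $D$; we call $r$ its \emph{radius}. Lengths and uniform sampling on segments refer to the parameter $s$. The \emph{slope} of the segment is $\sigma(s)=\nabla f(x+su)^\top u$. A \emph{path} is a list of segments, each starting where the previous one ends. A segment is \emph{complete} unless it has been shortened by Algorithm~\ref{alg:desc}. The \emph{exit state} $(x^+,r^+)$ of a path consists of its endpoint and $r^+=\min\{2r,\bar r\}$, where $r$ is the last radius. A \emph{window} $I$ is a run of consecutive segments, and its \emph{weight} $w(I)$ is the sum of their radii. The \emph{dyadic windows} of a path are the distinct nonempty windows obtained by taking, for each integer $k$, the longest prefix and the longest suffix of weight at most $2^k$.

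\begin{algorithm}[h]
\caption{Adaptive OFF Newton-type method (OFF-AN).}\label{alg:desc}
\begin{algorithmic}[1]
\State Run $\Descend(x_0,\bar r,J)$ for $J=1,2,\ldots$ until a call of \Step{} terminates the method.
\Procedure{Descend}{$x,r,j$}
\State If $j=0$, \Return the path formed by $\Step(x,r,0)$.
\State $P_1\gets\Descend(x,r,j-1)$, with exit state $(x',r')$.
\State $P_2\gets\Descend(x',r',j-1)$; let $P$ be $P_1$ followed by $P_2$.
\State Draw a batch of order $j$ from each dyadic window of $P$.
\State Flag each drawn point $y$ with $g(y)^\top u>G_j-\eps$, where $u$ belongs to the segment of $y$.
\State If no point is flagged, \Return $P$.
\State Let $y$ be the earliest flagged point and $r_y$ the radius of its segment.
\State \Return the part of $P$ up to $y$, followed by $\Step(y,r_y/2,j)$.\Comment{a \emph{cut}}
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{remark}
In~\cite{Zhu}, every nonterminating step provably decreases $f$. Here an accepted step may increase $f$, and the error may be corrected much later or never. Sampling a gradient at a random point of a step to learn about a function difference is borrowed from nonsmooth optimization~\cite{ZLJSJ,CMO}. The analysis adds a multiple of the radius to $f$, as is customary for stochastic trust-region methods~\cite{CMS}.
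\end{remark}

\begin{lemma}\label{lem:step}
Under Assumptions~\ref{as:f}--\ref{as:s}, the following statements hold.
\begin{itemize}
\item[(a)] Every segment has $\sigma(0)\le\eps$. If $\sigma(s)>2\eps$, then $\rho(x+su)\le s$.
\item[(b)] Throughout every call of \Step, $\rho(x)/2\le r\le\bar r$.
\item[(c)] If $\|\nabla f(x)\|\ge5\Lambda\bar r$, a segment returned at $x$ has $D\ge\eps\bar r$ and $\sigma\le\eps$. Otherwise $\N$ contains every point within distance $\bar r$ of $x$.
\item[(d)] On termination, there is $H\in\partial^2f(x_{out})$ such that
\begin{equation}\label{eq:out}
\|\nabla f(x_{out})\|\le8A\eps,\qquad\lambda_{\min}(H)\ge-28A\eps/\rho(x_{out}).
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
Since $d^\top Qd=-2D-2g^\top d$, for $0\le s\le r/2$ we have
\begin{equation}\label{eq:ms}
(g+sQu)^\top u=(1-2s/r)\,g^\top u-2Ds/r^2\le-2Ds/r^2.
\end{equation}

(a) The first claim follows from~\eqref{eq:ms}. If $s<\rho(x+su)$, then~\eqref{eq:tay}, applied in the ball centered at $x+su$, and~\eqref{eq:ms} give $\sigma(s)\le2\eps$.

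(b) We first show that a radius $r<\rho(x)$ is never halved. If $D\ge A\eps r$, then~\eqref{eq:tay} and~\eqref{eq:ms} give $g(x+su)^\top u\le2\eps+\eps s/r-2Ds/r^2$, so the test is passed.

If $D<A\eps r$, then for any $r$ we have $M(r)<\gamma r^2/2$, and hence $Q\succeq-\gamma I$. The exact solution $p^*$ of the CG system satisfies $\psi(\alpha p^*)\le-\gamma\|\alpha p^*\|^2$ for $\alpha\in[0,1]$. Thus $\|p^*\|<r$. The CG iterates increase in norm~\cite{St}, so $\|p\|<r$ and $\|g+Qp\|\le(6A+1)\eps$. If moreover $r<\rho(x)$, then~\eqref{eq:tay} gives $\|g(x+p)\|\le(6A+4)\eps$, and $\|Q^+-Q\|\le2\eps/r\le\gamma$. So the method terminates.

Halving therefore preserves $r\ge\rho(x)/2$. The inequality holds at $(x_0,\bar r)$. It holds at an exit state, since $\rho(x^+)\le\min\{\rho(x)+r/2,\bar r\}\le2r^+$. It holds at a cut, since a flagged point has slope above $2\eps$ and so $\rho(y)\le r_y/2$ by (a).

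(c) We have $\|Q\|\le\Lambda$ and $\eps\le\Lambda\bar r$. In the first case,
\[
D\ge r\|g\|-\Lambda r^2/2-\eps r\ge2\Lambda\bar r r\ge\eps\bar r,
\]
because $r\ge\eps/(2\Lambda)$ by (b). Then $\sigma(s)\le\eps+\Lambda s-2Ds/r^2\le\eps$. The second case follows from $L_g\le\Lambda$.

(d) The termination test gives the gradient bound and $\lambda_{\min}(Q^+)\ge-3\gamma$. Now use $\rho(x_{out})\le\rho(x)+r\le3r$ and $\delta_h\le\eps/\rho(x_{out})$.
\end{proof}

The next lemma shows that a steep point accounts for a large share of $\K$.

\begin{lemma}\label{lem:steep}
Suppose Assumptions~\ref{as:f}--\ref{as:s} hold. Let $j\ge1$, and let $y=x+su$ be a point of a segment with $\sigma(s)\ge\frac78G_j$. Put $\rho=\rho(y)$ and $\chi=u^\top Hu$ for some $H\in\partial^2f(y)$. Then $\rho\le s$, and $R(f(y+tu))\le2\rho$ for $|t|\le\rho$. Moreover:
\begin{itemize}
\item[(a)] either $\sigma>G_{j-1}$ on $[s-\rho/16,s]$, or $f(y-\rho u)\ge f(y)+G_j\rho/2$;
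\item[(b)] $f(y+\rho u)\ge f(y)+G_j\rho/2$ if $\chi\ge0$, and $f(y-\rho u)\le f(y)-G_j\rho/2$ if $\chi<0$;
\item[(c)] if all values of $f$ on the segment up to $y$ lie in $[v',v]$, where $v'\ge f_*$, then $\Phi(v)-\Phi(v')\ge2^j/8$.
\end{itemize}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:step}(a), $\rho\le s\le r/2$. By Lemma~\ref{lem:step}(c), the points $y+tu$ with $|t|\le\rho$ lie in $\N$. The bound on $R$ follows because $\rho(\cdot)$ is $1$-Lipschitz. By~\eqref{eq:tay},
\[
|\nabla f(y+tu)^\top u-\sigma(s)-t\chi|\le\eps\le G_j/16\qquad(|t|\le\rho).
\]
Integration gives (b). If $\chi\le4\sigma(s)/\rho$, then $\sigma\ge\frac34\sigma(s)-\eps>G_j/2$ on $[s-\rho/16,s]$. Otherwise,
\[
f(y-\rho u)-f(y)\ge\chi\rho^2/2-(\sigma(s)+\eps)\rho\ge G_j\rho/2.
\]
This proves (a). In both cases, the values of $f$ for parameters in $[s-\rho,s]$ cover an interval of length $G_j\rho/32$ on which $R\le2\rho$. This proves (c).
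\end{proof}

For the analysis, we divide each returned path into \emph{blocks}. A path of order $j=0$ is one block. Without a cut, $P$ inherits the blocks of $P_1$ and $P_2$. After a cut there are two blocks: the retained part of $P$ and the new segment. A window $I$ is \emph{$j$-certified} if
\[
|I\cap\{\sigma>G_i\}|\le\theta_iw(I)\qquad\text{for }i=0,\ldots,j.
\]
A union of adjacent $j$-certified windows is $j$-certified. For a segment, let $W=\{s:\sigma(s)>3\eps-Ds/r^2\}$.

\begin{lemma}\label{lem:cert}
Under Assumptions~\ref{as:f}--\ref{as:s}, with probability at least $1-\delta$ the following holds for all calls. A segment returned by $\Step(\cdot,\cdot,j)$ has $|W|\le\theta_jr$. In a path returned by $\Descend(\cdot,\cdot,j)$, every prefix is $j$-certified, and so is every suffix that begins with a whole block.
\end{lemma}
\begin{proof}
To each batch of order $j$ we attach a target set, determined before the batch is drawn. In \Step{} it is $W$, provided $|W|>\theta_jr$. For a dyadic window $I$ it is the earliest part of $I\cap\{\sigma>G_j\}$ of length $\theta_jw(I)/2$, provided this set is that long. Otherwise there is no target. A window has length at most half its weight, so each point hits the target with probability at least $\theta_j$. The $k$th batch misses with probability at most $\delta/(k(k+1))$. Hence all targets are hit with probability at least $1-\delta$, which we now assume.

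A point of $W$ fails the test in \Step, so a returned segment has $|W|\le\theta_jr$. It is $j$-certified because $\{\sigma>G_0\}\subseteq W$. This settles $j=0$.

Let $j\ge1$. By induction, the stated prefixes and suffixes of $P$ are $(j-1)$-certified. Each prefix or suffix $I$ lies in a dyadic window of weight at most $2w(I)$, and every drawn point with $\sigma>G_j$ is flagged. So the part of $I\cap\{\sigma>G_j\}$ preceding all flagged points has length at most $\theta_jw(I)$. This proves the claim when nothing is flagged. After a cut, it shows that all prefixes of the first block are $j$-certified, since shortening a segment does not change its radius. The second block is $j$-certified by the previous paragraph.
\end{proof}

From now on we work on the event of Lemma~\ref{lem:cert}. The \emph{excess} of a part $S$ of a path is $E(S)=\int_S(\sigma-G_0)_+$. Where $\sigma\le G_{j+1}$, we have $(\sigma-G_0)_+\le\sum_{i\le j}G_i\mathbf 1_{\{\sigma>G_i\}}$. Hence, by~\eqref{eq:const},
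\begin{equation}\label{eq:exc}
E(S)\le\eps w(I)/16\qquad\text{if $I$ is $j$-certified, $S\subseteq I$, and $\sigma\le G_{j+1}$ on $S$.}
\end{equation}

Consider a path returned by $\Descend(x,r,j)$. Let its $k$th segment have initial point $x_k$, radius $r_k$, predicted decrease $D_k$ and excess $E_k$, where $k\ge1$. Put
\[
V=f(x)+16\eps r,\qquad V_k=f(x_k)+16\eps r_k,\qquad V^+=f(x^+)+16\eps r^+.
\]
Then $V_1\le V$. For the last segment, $V_{k+1}$ means $V^+$. Between any two points of a window $I$, taken in order, $f$ increases by at most $4\eps w(I)+E(I)$.

On a complete segment, $\min\{\sigma,G_0\}\le G_0-D_ks/r_k^2$ outside $W$, and $|W|\le r_k/256$. The integral of $s$ over the complement of $W$ is at least $r_k^2/10$. Since the next radius is at most $2r_k$,
\begin{equation}\label{eq:full}
V_{k+1}\le f(x_k)-D_k/10+36\eps r_k+E_k.
\end{equation}
After a shortened segment the next radius is at most $r_k/2$. As $D_k\ge800\eps r_k$, in both cases
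\begin{equation}\label{eq:V}
V_{k+1}\le V_k-4\eps r_k+E_k.
\end{equation}
Let $y$ be a point of the path, let $I$ be the prefix ending with its segment, and let $E_y$ be the excess accumulated up to $y$. Summing~\eqref{eq:V} over the earlier segments gives
\begin{equation}\label{eq:pre}
f(y)\le V-4\eps w(I)+E_y.
\end{equation}
Call a block $\B$ \emph{sound} if $E(\B)\le\eps w(\B)$. If a complete segment is a sound block, then~\eqref{eq:full} gives
\begin{equation}\label{eq:sound}
V_{k+1}\le f(x_k)-D_k/20.
\end{equation}

\begin{lemma}\label{lem:prog}
Suppose Assumptions~\ref{as:f}--\ref{as:s} and the event of Lemma~\ref{lem:cert} hold. If $\Descend(x,r,j)$ returns a path in which every unsound block has $\sigma\le G_{j+1}$, then
\[
\Phi(V)-\Phi(V^+)\ge2^j/20.
\]
\end{lemma}
\begin{proof}
We use induction on $j$.

\emph{The case $j=0$.} The only block is sound by the hypothesis and~\eqref{eq:exc}. By~\eqref{eq:sound}, the interval $[f(x)-D_1/20,f(x)]$ lies in $[V^+,V]$, and $f$ takes all these values on the segment. If $\|\nabla f(x)\|\ge5\Lambda\bar r$, the claim follows from $D_1\ge\eps\bar r$ and $R\le\bar r$. Otherwise the segment lies in $\N$, and $R\le\rho(x)+r_1/2\le\frac52r_1$ on the interval. The claim then follows from $D_1\ge A\eps r_1$.

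\emph{The case $j\ge1$ without a cut.} If every unsound block has $\sigma\le G_j$, apply the induction hypothesis to $P_1$ and $P_2$ and add. Otherwise some unsound block $\B$ contains a point with $\sigma>G_j$. By Lemma~\ref{lem:steep}(c), it suffices to show that $V^+\le f(y)\le V$ for all $y\in\B$.

Let $I$ be a prefix ending in $\B$, or the suffix beginning with $\B$. Its sound blocks have total excess at most $\eps w(I)$, and~\eqref{eq:exc} applies to the rest. Thus $E(I)\le\frac{17}{16}\eps w(I)$. For prefixes, this and~\eqref{eq:pre} give $f(y)\le V$.

For the suffix $I$, we have $\eps w(\B)<E(\B)\le\eps w(I)/16$. From $y$ to the end of $\B$, the value of $f$ rises by at most $4\eps w(\B)+E(\B)$, and the next radius is at most $2w(\B)$. Applying~\eqref{eq:V} to the remaining segments yields
\[
V^+\le f(y)+36\eps w(\B)-4\eps\bigl(w(I)-w(\B)\bigr)+E(I)\le f(y)+\Bigl(\frac{40}{16}-4+\frac{17}{16}\Bigr)\eps w(I)\le f(y).
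\]

\emph{The case $j\ge1$ with a cut at $y$.} Both blocks are $j$-certified, so both are sound by the hypothesis and~\eqref{eq:exc}. Let $\B$ be the first block. By~\eqref{eq:pre},
\begin{equation}\label{eq:margin}
f\le V-3\eps w(\B)\qquad\text{on the last segment of }\B.
\end{equation}
The slope at $y$ exceeds $G_j-2\eps\ge\frac78G_j$, so Lemma~\ref{lem:steep} applies. We use its notation and claim that
\begin{equation}\label{eq:top}
f(y)+G_j\rho/2\le V.
\end{equation}
In the first alternative of Lemma~\ref{lem:steep}(a), certification gives $\rho\le16\theta_{j-1}w(\B)$. Then $G_j\rho/2\le\eps w(\B)$ by~\eqref{eq:const}, and~\eqref{eq:margin} proves~\eqref{eq:top}. In the second alternative, apply~\eqref{eq:margin} at $y-\rho u$.

Let $D'$ and $r'\ge\rho/2$ be the predicted decrease and the radius of the new segment. By~\eqref{eq:sound}, $V^+\le f(y)-D'/20$.

If $\chi\ge0$, then $[f(y),f(y)+G_j\rho/2]\subseteq[V^+,V]$. On this interval $R\le2\rho$ by Lemma~\ref{lem:steep}. Thus $\Phi(V)-\Phi(V^+)\ge G_j/(4\eps)\ge2^j$.

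If $\chi<0$, the estimates $g,Q$ at $y$ satisfy $g^\top u\ge\frac{13}{16}G_j$ and $u^\top Qu\le\eps/\rho$. Their model therefore satisfies
\[
M(r')\ge-\psi(-\rho u/2)\ge\tfrac{13}{32}G_j\rho-\tfrac18\eps\rho\ge\tfrac38G_j\rho.
\]
Since $D'\ge M(r')-\eps r'\ge M(r')-D'/A$, we get $D'\ge G_j\rho/4$. So $[f(y)-G_j\rho/80,f(y)]\subseteq[V^+,V]$. Again $R\le2\rho$ on this interval by Lemma~\ref{lem:steep}, and $\Phi(V)-\Phi(V^+)\ge G_j/(160\eps)=2^j/20$.
\end{proof}

\begin{theorem}\label{th:main}
Suppose Assumptions~\ref{as:f}--\ref{as:s} hold. With probability at least $1-\delta$, Algorithm~\ref{alg:desc} terminates within $160\K$ iterations at a point satisfying~\eqref{eq:out}. On this event it makes $\OO(\K\iota^5)$ gradient evaluations and $\OO(\K\iota)$ Hessian evaluations, where $\iota=\ln(\K\Lambda\bar r/(\eps\delta))$.
\end{theorem}
\begin{proof}
Let $J$ be the least integer with $2^J>20\K$. Suppose that $\Descend(x_0,\bar r,J)$ returns a path.

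Assume that $\sigma\ge G_J$ somewhere on it. The slope is continuous on each segment and starts at a value at most $\eps$, so there is a first such point. By~\eqref{eq:exc} and~\eqref{eq:pre}, $f\le V_0$ up to that point. Lemma~\ref{lem:steep}(c) then gives $\K\ge2^J/8$, a contradiction. Hence $\sigma<G_J$ on the whole path. Now Lemma~\ref{lem:prog} and $V^+\ge f_*$ give $\K\ge2^J/20$, again a contradiction.

By Lemma~\ref{lem:step}(b), each call of \Step{} ends after $\OO(\iota)$ halvings. The method therefore terminates during this call of \Descend{} or earlier, and~\eqref{eq:out} holds. A call of order $j$ contains fewer than $2^{j+1}$ calls of \Step. The total is less than $2^{J+2}\le160\K$, which also gives the Hessian count.

There are at most $2^{J-j+1}$ calls of \Descend{} of order $j$. All radii lie in $[\eps/(2\Lambda),\bar r]$, so each call draws $\OO(\iota)$ batches of order $j$. Each batch has $\OO(2^j\iota^3)$ points. Summing over $j\le J=\OO(\iota)$ gives the gradient count.
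\end{proof}

We now bound $\K$ on specific classes. The symbol $\gtrsim$ hides an absolute constant.

\begin{corollary}\label{cor:K}
In Theorem~\ref{th:main}, the following bounds hold.
\begin{itemize}
\item[(a)] Let $\nabla^2f$ be $L_h$-Lipschitz and $\delta_h\le\sqrt{L_h\eps}/18$. Then
\[
\K\le\frac{\Delta}{\eps\bar r}+3\sqrt{L_h}\,\bigl|f(\N)\cap[f_*,V_0]\bigr|\,\eps^{-3/2},\qquad
\lambda_{\min}(\nabla^2f(x_{out}))\gtrsim-\frac{\eps}{\bar r}-\sqrt{L_h\eps}.
\]
\item[(b)] Let $\eta>0$ and let $L:\R\to[0,\infty]$ be measurable. Suppose that
\[
\|H'-H\|\le L(f(x))\|y-x\|\qquad\text{for all }H\in\partial^2f(x),\ H'\in\partial^2f(y),
\]
whenever $\|\nabla f(x)\|\le\eta$, $\|y-x\|\le\eta$ and $L(f(x))<\infty$. If $\bar r=\sqrt\eps$, $\delta_h\le\sqrt\eps$ and $\eps$ is small, then
\[
\K\le2\eps^{-3/2}\int_{f_*}^{V_0}\bigl(1+\sqrt{L(t)}\bigr)dt,\qquad
\lambda_{\min}(H)\gtrsim-\sqrt{(1+L(f(x_{out})))\,\eps}\quad\text{in~\eqref{eq:out}}.
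\]
\item[(c)] Let $\Sigma\subset\R^n$ be closed, and let $f$ have an $L_h$-Lipschitz Hessian on every ball disjoint from $\Sigma$. Suppose there are a finite set $T\subset\R$ and a constant $C$ with $\operatorname{dist}(f(z),T)\le C\|\nabla f(z)\|$ for $z\in\Sigma$. If $\bar r=\sqrt\eps$ and $\delta_h\le\sqrt\eps$, then $\K=\OO(\eps^{-3/2})$.
\end{itemize}
\end{corollary}
\begin{proof}
If $\omega(x,r)\le\delta_h+2Lr$ for $r\le\bar r$, then
\[
1/\rho(x)\le\max\{1/\bar r,\ 2\delta_h/\eps,\ 2\sqrt{L/\eps}\}.
\]
This gives (a), since $R=\bar r$ outside $f(\N)$. It also gives (b) once $\max\{\bar r,6\Lambda\bar r,8A\eps\}\le\eta$.

For (c), let $x\in\N$ and suppose that $\mathbb B(x,\bar r)$ meets $\Sigma$. On this ball $\|\nabla f\|\le7\Lambda\bar r$, so $f(x)$ is within $\OO(\sqrt\eps)$ of $T$. Such values form a set of measure $\OO(\sqrt\eps)$. As $R\ge\eps/\Lambda$, they contribute $\OO(\eps^{-3/2})$ to $\K$. At all other values, $1/R=\OO(\eps^{-1/2})$.
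\end{proof}

\begin{corollary}\label{cor:op}
Suppose Assumptions~\ref{as:f} and~\ref{as:o} hold, and let the subproblems be solved by randomly initialized Krylov methods. With probability at least $1-2\delta$, the conclusions of Theorem~\ref{th:main} hold, and the method uses
\[
\tO\bigl(\K\min\{n,\sqrt{\Lambda\bar r/\eps}\}\bigr)
\]
gradient evaluations and Hessian-vector products in total. With $\bar r=\sqrt\eps$, this is $\tO(\eps^{-3/2}\min\{n,\eps^{-1/4}\})$ in cases (a) and (c) of Corollary~\ref{cor:K}, and in case (b) when $\sqrt L$ is integrable.
\end{corollary}
\begin{proof}
We use two published facts. Each holds with probability at least $1-\beta$ over a uniformly random unit vector $v$.
\begin{itemize}
\item Minimizing $\psi$ over $\|d\|\le r$ in $\operatorname{span}\{Q^ig,Q^iv:i<t\}$ leaves an optimality gap $\OO(\|Q\|r^2t^{-2}\ln^2(2n/\beta))$~\cite{CD}.
\item The extreme Ritz values after $t$ Lanczos steps from $v$ are within $\OO(\|Q\|t^{-2}\ln^2(2n/\beta))$ of the extreme eigenvalues~\cite{KW}.
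\end{itemize}
The second fact gives $\|Q\|$ within a factor of two from $\OO(\ln(2n/\beta))$ products, so $t$ can be chosen without knowing $L_g$. Since $\|Q\|\le\Lambda$, Assumption~\ref{as:s} is met with $\tO(\sqrt{\Lambda\bar r/\eps})$ products, after changing the sign of $d$ if necessary.

The same bound holds for CG, because $Q+2\gamma I\succeq\gamma I$ and $\|g\|\le(\|Q\|+2\gamma)r$. Alternatively, $n$ products determine $Q$. Use $\beta=\delta/(k(k+1))$ in the $k$th randomized call. With probability at least $1-\delta$, the run then agrees with one in which every failed call is replaced by an exact solve. Theorem~\ref{th:main} applies to that run.
\end{proof}

\begin{remark}
Part (a) of Corollary~\ref{cor:K} recovers the rates and the stationarity guarantee of~\cite{Zhu}, up to constant factors, without $L_h$ as input. It also says more. Suppose some sublevel set above $f(x_0)$ is bounded, and take $\bar r=\sqrt\eps\ln(1/\eps)$. By compactness, $|f(\N)\cap[f_*,V_0]|$ tends to the measure of the set of critical values below $f(x_0)$. This measure then replaces the initial gap in the leading term.

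Parts (b) and (c) allow jumps of the Hessian, such as those created by Huber losses and quadratic penalties. For example, a jump across a level set $\{f=t_0\}$ produces $L(t)=\OO(1+|t-t_0|^{-1})$, whose square root is integrable. The curvature guarantee is local, and it weakens if $x_{out}$ is close to a jump.
\end{remark}

\subsection{Finite-sum optimization}
For~\eqref{eq:fs}, an operation is one component gradient or one component Hessian-vector product.

\begin{assumption}\label{as:fs}
The function $f$ is bounded below. Each $f_i$ is $C^2$, and known constants satisfy $\|\nabla f_i\|\le\widehat U_g$ and $\|\nabla^2f_i\|\le\widehat U_h$ on $\R^n$.
\end{assumption}

Take $\eps\le1/16$ and $\bar r=\delta_h=\sqrt\eps$. Each Hessian estimate is the mean over a fresh uniform sample. For gradients we use nested reference points, an idea from~\cite{ZXG,Spider}.

Let $\ell_*$ be the largest integer with $2^{-\ell_*}\ge4\bar r$. Each gradient query $y$ is stored with its estimate and a \emph{rank}. The rank is the least $\ell\in\{0,\ldots,\ell_*\}$ such that no stored point of rank $\ell$ is within $2^{-\ell}$ of $y$, or $\ell_*+1$ if there is no such $\ell$. At rank $0$, the estimate is a fresh sample mean of $\nabla f_i(y)$. At rank $\ell\ge1$, choose a stored $z$ of rank $\ell-1$ within $2^{1-\ell}$ of $y$, and add to its estimate a fresh sample mean of $\nabla f_i(y)-\nabla f_i(z)$.

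The $k$th sample mean formed is given failure probability $\delta/(k(k+1))$. Its size is chosen by Hoeffding's inequality to ensure error $\eps/(\ell_*+2)$ for gradients and $\delta_h$ for Hessians.

\begin{theorem}\label{th:fs}
Under Assumption~\ref{as:fs}, with probability at least $1-3\delta$, this variant of Algorithm~\ref{alg:desc} returns a point satisfying~\eqref{eq:out} within $160\K$ iterations and $\tO(\eps^{-2}+\K\eps^{-3/2})$ sample operations. The latter is $\tO(\eps^{-3})$ whenever $\K=\OO(\eps^{-3/2})$.
\end{theorem}
\begin{proof}
By the matrix Hoeffding inequality~\cite{Tropp}, a mean of $\tO(1+b^2/e^2)$ independent vectors or symmetric matrices of norm at most $b$ is within $e$ of its expectation with the required probability. So a query of rank $\ell$ costs $\tO(4^{-\ell}\eps^{-2})$, and a Hessian estimate has $\tO(\eps^{-1})$ components.

A gradient estimate is a sum of at most $\ell_*+2$ means. Hence, with probability at least $1-\delta$, the run agrees with one satisfying Assumption~\ref{as:o}, obtained by replacing inaccurate means by exact ones. Corollary~\ref{cor:op} applies to that run.

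The returned segments and $x_0$ form a connected set of length at most $80\K\bar r$, and every query is within $\bar r$ of this set. Points of rank $\ell\le\ell_*$ are $2^{-\ell}$-separated, so their nearest points in the set are $2^{-\ell-1}$-separated. There are therefore $\OO(1+2^\ell\K\bar r)$ of them. Summing over $\ell$ gives $\tO(\eps^{-2}+\K\eps^{-3/2})$ operations. Queries of rank $\ell_*+1$ cost $\tO(\K\eps^{-1})$ in total, and Hessian-vector products cost $\tO(\K\eps^{-5/4})$.
\end{proof}

The rate $\eps^{-3}$ improves on~\cite{Zhu}, but it is known for Lipschitz Hessians~\cite{Spider,Chen}. The new part is that it is reached within $\OO(\eps^{-3/2})$ iterations on the classes of Corollary~\ref{cor:K}, without $L_h$.

\section{Limits of deterministic OFF methods}\label{sec:low}
With function values, the random test in \Step{} could be replaced by $f(x+d/2)\le f(x)-D/10$. The argument for $j=0$ in Lemma~\ref{lem:prog} would then give $\OO(\K)$ iterations deterministically. We show that this is impossible without function values, even for first-order stationarity. The proof uses a resisting oracle, as in~\cite{CBS}, and the counting argument for universal trees from~\cite{Cz}. The output of a method is counted as a query.

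\begin{theorem}\label{th:low}
Fix an integer $h\ge1$ and a number $\kappa\ge1$. There are $c,C>0$ such that the following holds for all small $\eps$, with $\bar r=\sqrt\eps$ and $\delta_h=0$. For every deterministic method that starts at $0$ and receives exact values of $f'$ and $f''$, there is $f\in C^2(\R)$ with
\[
|f''|\le1,\qquad f(0)-f_*\le C,\qquad\K\le C\eps^{-3/2}\ln(1/\eps),
\]
such that $|f'|=\kappa\eps$ at each of the first $c\,\eps^{-3/2}\ln^h(1/\eps)$ query points.
\end{theorem}
\begin{proof}
Put $K=\eps^{-3/2}$, $q=\lfloor\eps^{-1/(4h(h+1))}\rfloor$ and $N=\lfloor\frac12K\ln^hq\rfloor$. Answer $f'=-\kappa\eps$ and $f''=0$ to the first $N$ queries. We construct a consistent function $f=-\kappa\eps z$, with $z(x)=x$ for $x\le0$, and call $z$ the \emph{depth}.

The queries divide $[0,\infty)$ into intervals. Subdivide those longer than $2\sqrt\eps$, including the unbounded one, into pieces with lengths in $[\sqrt\eps,2\sqrt\eps]$. Call the resulting intervals \emph{gaps}. At most $N$ gaps are shorter than $\sqrt\eps$.

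\emph{Cells.} Define $a_{h+1}=\sqrt\eps$, $b_i=a_{i+1}/q$ and $a_i=b_i/(2q^h)$ for $i=h,\ldots,1$. Then $a_1\ge2^{-h}\eps^{3/4}$. Integers $d_1,\ldots,d_h\in[1,q]$ are chosen below. Put $p_i=d_1\cdots d_i$, $p_0=1$ and $d_{h+1}=\lceil K/p_h\rceil$.

A cell of order $1$ is a half-open interval of depths with length $(d_1+1)a_1$ and label $a_1$. A cell of order $i+1$ consists of $d_{i+1}$ copies of the following pair: a cell of order $i$, then a \emph{spacer} with length $p_ia_{i+1}$ and label $a_{i+1}$. By induction, a cell of order $i$ has length at most $2p_ia_i$, which is at most $b_i$ for $i\le h$. The \emph{top} of a cell is its least depth. Place one cell of order $h+1$ with its top at $0$. Since $p_{h+1}\le2K$, its length is at most $4/\eps$.

\emph{Construction.} Let $S(t)=10t^3-15t^4+6t^5$. A \emph{tooth} of length $\ell$, starting at depth $\zeta$, is the function
\[
s\mapsto\zeta+s-(\ell+\alpha)S(s/\ell),\qquad0\le s\le\ell,
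\]
where $0\le\alpha\le\ell$. It ends at depth $\zeta-\alpha$ and has $z'=1$, $z''=0$ at both ends. On it, $|z'|\le3$, $|z''|\le12/\ell$ and $|z-\zeta|\le2\ell$. Process the gaps from left to right. For a gap of length $w$ starting at depth $\zeta$, use the first applicable rule.
\begin{enumerate}
\item If $\zeta$ lies in a cell of order $i\le h$ with $w\ge b_i$, use one tooth to return to the top of the largest such cell.
\item If $w$ is at least the label of $\zeta$, use one tooth with $\alpha=0$.
\item Set $z'=1$. If this would carry the depth at least $a_1$ past the top of the next cell, stop at that top and fill the rest of the gap by a tooth with $\alpha=0$.
\end{enumerate}
The resulting $f$ is $C^2$ and agrees with all answers. Every tooth is at least as long as the label of its starting depth. In particular, $|f''|\le12\kappa\eps/a_1\le1$.

\emph{The depth stays in the largest cell.} For $i\le h$, an \emph{$i$-run} is a maximal sequence of consecutive gaps shorter than $b_i$. A cell is \emph{completed} each time the depth leaves it through its deep end. For a cell of order $i$, this can only happen under rule 3, on a gap shorter than $a_i$, and hence within an $i$-run.

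By the rules, an $i$-run begins either outside all cells of order $i$ or less than $a_1$ past the top of one. A completion of order $1$ therefore needs at least $d_1$ gaps in the same $1$-run. A completion of order $i\ge2$ needs $d_i$ completions of order $i-1$ in the same $i$-run. Between two completions of order $i$ in one $i$-run, the depth crosses a spacer of length $p_iqb_i$.

For an $i$-run $\mathcal R$ with $k$ gaps, define
\[
\nu_i(\mathcal R)=\mathbf 1_{\{\tau_i(\mathcal R)\ge d_i\}}+\frac{k}{p_iq},
\]
where $\tau_1(\mathcal R)=k$, and for $i\ge2$, $\tau_i(\mathcal R)$ is the sum of $\nu_{i-1}$ over the $(i-1)$-runs in $\mathcal R$. By induction, $\mathcal R$ contains at most $\nu_i(\mathcal R)$ completions of order $i$.

Let $N_i=\sum_{\mathcal R}\nu_i(\mathcal R)$ and $N_0=N$. The numbers $\tau_i(\mathcal R)$ depend only on the gaps and on $d_1,\ldots,d_{i-1}$, and
\[
\sum_{d=1}^q\#\{\mathcal R:\tau_i(\mathcal R)\ge d\}\le N_{i-1}.
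\]
Since $\sum_{d\le q}1/d>\ln q$, we can choose $d_i\le q$ with $d_i\,\#\{\mathcal R:\tau_i(\mathcal R)\ge d_i\}\le N_{i-1}/\ln q$. Then $p_iN_i\le p_{i-1}N_{i-1}/\ln q+N/q$. For small $\eps$ it follows that
\[
p_hN_h\le N(\ln^{-h}q+h/q)<K.
\]
Thus fewer than $d_{h+1}$ completions of order $h$ occur. The rules therefore apply to all gaps, $z\le5/\eps$, and $f(0)-f_*\le5\kappa$.

\emph{The bound on $\K$.} Let $\tilde a(\zeta)$ be the minimum of $\sqrt\eps$ and of $\operatorname{label}(I)+\operatorname{dist}(\zeta,I)$ over all labeled intervals $I$. If a tooth of length $\ell$ meets $\mathbb B(x,r)$, then $\tilde a(z(x))\le3\ell+3r$. For $r=\tilde a(z(x))/6$, every such tooth has $\ell\ge r$, so $\omega(x,r)\le24\kappa\eps/r$. Hence $\rho(x)\ge\tilde a(z(x))/(144\kappa)$, and
\[
\K\le144\kappa^2\int_{-16\sqrt\eps}^{5/\eps}\frac{d\zeta}{\tilde a(\zeta)}
=\OO\Bigl(K+\sum_I\Bigl(\frac{|I|}{\operatorname{label}(I)}+\ln\frac1\eps\Bigr)\Bigr).
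\]
For each of the $h+1$ labels, the ratios $|I|/\operatorname{label}(I)$ are at least $1$ and sum to at most $4K$. So $\K=\OO(K\ln(1/\eps))$.
\end{proof}

Take $\kappa>8A$. On these functions Algorithm~\ref{alg:desc} needs $\OO(\eps^{-3/2}\ln^6(1/\eps))$ evaluations for fixed $\delta$, whereas $h$ in Theorem~\ref{th:low} is arbitrary.

\section{Conclusions}\label{sec:con}
Randomized inspection of the past path lets an OFF Newton-type method adapt to local smoothness. It keeps the optimal rates of the Lipschitz case, needs no smoothness constant, and extends these rates to objectives with discontinuous Hessians. No deterministic OFF method has the same general guarantee. Our absolute constants are large, and the method stores its path. Reducing these costs, and determining the exact deterministic overhead, remain open.

\appendix
\section{Assumptions of related methods}\label{app}
\begin{center}\small
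\begin{tabular}{lccll}\toprule
Method & OFF & Needs $L_h$ & Hessian & Iterations\\\midrule
Inexact Newton-CG~\cite{Yao} & yes & yes & Lipschitz & $\OO(\eps^{-3/2})$\\
Random signs~\cite{LW} & yes & yes & Lipschitz & $\OO(\eps^{-2})$\\
OFF-RN2CM~\cite{Zhu} & yes & yes & Lipschitz & $\OO(\eps^{-3/2})$\\
OFF regularization~\cite{GJT23,GJT25} & yes & no & Lipschitz & $\OO(\eps^{-3/2})$\\
Universal regularization~\cite{CGT} & no & no & $\nu$-H\"older & $\OO(\eps^{-(2+\nu)/(1+\nu)})$\\
Algorithm~\ref{alg:desc} & yes & no & $\sqrt{L(t)}$ integrable & $\OO(\eps^{-3/2})$\\\bottomrule
\end{tabular}
\end{center}

\begin{thebibliography}{99}\small
\bibitem{Zhu} H. Zhu. OFF Newton-type methods for unconstrained optimization with inexact derivatives. arXiv:2512.06825, 2025.
\bibitem{ROW} C. W. Royer, M. O'Neill, S. J. Wright. A Newton-CG algorithm with complexity guarantees for smooth unconstrained optimization. \emph{Math. Program.} 180, 2020.
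\bibitem{Yao} Z. Yao, P. Xu, F. Roosta, S. J. Wright, M. W. Mahoney. Inexact Newton-CG algorithms with complexity guarantees. arXiv:2109.14016.
\bibitem{LW} S. Li, S. J. Wright. A randomized algorithm for nonconvex minimization with inexact evaluations and complexity guarantees. arXiv:2310.18841.
\bibitem{GJT23} S. Gratton, S. Jerad, Ph. L. Toint. Convergence properties of an objective-function-free optimization regularization algorithm, including an $\OO(\epsilon^{-3/2})$ complexity bound. \emph{SIAM J. Optim.} 33, 2023.
\bibitem{GJT25} S. Gratton, S. Jerad, Ph. L. Toint. A stochastic objective-function-free adaptive regularization method with optimal complexity. \emph{Open J. Math. Optim.}, 2025.
\bibitem{CGT} C. Cartis, N. I. M. Gould, Ph. L. Toint. Universal regularization methods: varying the power, the smoothness and the accuracy. \emph{SIAM J. Optim.} 29, 2019.
\bibitem{HZ} C. He, S. Zhang. Proximal point Newton methods for nonconvex optimization. arXiv:2610.36256, 2026.
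\bibitem{ZZH} Z. Zeng, J. Zhang, C. He. Adaptive Newton-CG methods with global and local analysis for unconstrained optimization with H\"older continuous Hessian. arXiv:2604.02763, 2026.
\bibitem{SJD} A. Semenov, M. Jaggi, N. Doikov. Gradient-normalized smoothness for optimization with approximate Hessians. arXiv preprint, 2025.
\bibitem{CDHS} Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.} 184, 2020.
\bibitem{DZ} D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438, 2026.
\bibitem{ZWZ} H. Zhang et al. Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization. arXiv:2610.00245, 2026.
\bibitem{QZ} Q. Zhou. Near-optimal complexity of finding approximate local minima of nonconvex finite sums. arXiv:2611.05807, 2026.
\bibitem{Spider} C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. \emph{NeurIPS}, 2018.
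\bibitem{Chen} Q. Chen et al. Matching complexity for second-order stationary point with sample reuse. arXiv:2610.16832, 2026.
\bibitem{Clarke} F. H. Clarke. \emph{Optimization and Nonsmooth Analysis}. Wiley, 1983.
\bibitem{ZLJSJ} J. Zhang, H. Lin, S. Jegelka, S. Sra, A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. \emph{ICML}, 2020.
\bibitem{CMO} A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. \emph{ICML}, 2023.
\bibitem{CMS} R. Chen, M. Menickelly, K. Scheinberg. Stochastic optimization using a trust-region method and random models. \emph{Math. Program.} 169, 2018.
\bibitem{St} T. Steihaug. The conjugate gradient method and trust regions in large scale optimization. \emph{SIAM J. Numer. Anal.} 20, 1983.
\bibitem{CD} Y. Carmon, J. C. Duchi. Analysis of Krylov subspace solutions of regularized nonconvex quadratic problems. \emph{NeurIPS}, 2018.
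\bibitem{KW} J. Kuczy\'nski, H. Wo\'zniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. \emph{SIAM J. Matrix Anal. Appl.} 13, 1992.
\bibitem{ZXG} D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. arXiv:1806.07811.
\bibitem{Tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem{CBS} S. Chewi, S. Bubeck, A. Salim. On the complexity of finding stationary points of smooth functions in one dimension. \emph{ALT}, 2023.
\bibitem{Cz} W. Czerwi\'nski, L. Daviaud, N. Fijalkow, M. Jurdzi\'nski, R. Lazi\'c, P. Parys. Universal trees grow inside separating automata: quasi-polynomial lower bounds for parity games. \emph{SODA}, 2019.
\end{thebibliography}
\end{document}
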